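\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bF}{\bar F}
\newcommand{\bG}{\bar G}
\newcommand{\bH}{\bar H}
\newcommand{\hS}{\hat S_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\limprob}{\stackrel{\bP}{\longrightarrow}}

\begin{document}

\begin{center}
{\Large Necessary and sufficient conditions for the weak and strong consistency of weighted moments of randomly censored extremes}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\it Abstract}

\medskip
\parbox{13cm}{Worms and Worms proved a weak law for the Kaplan--Meier weighted moments of the $k_n$ largest relative excesses. They assumed that the lifetime and censoring distributions both lie in a Weibull domain of attraction and that $k_n$ grows polynomially. We give a necessary and sufficient condition for this law, valid for every real extreme value index and an arbitrary continuous censoring distribution. For a negative index we also characterize almost sure convergence, again under arbitrary censoring. In the original model, and for nondecreasing $k_n$, the criterion is $k_n/\log\log n\to\infty$. For a nonnegative index and regular censoring we obtain a different exact criterion. With Pareto tails it reads $k_n/(\log\log n)^{1+\alpha/p}\to\infty$, where $\alpha$ is the order of the moment and $p\in(0,1)$ is the ultimate proportion of uncensored data.}
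\end{center}

\section{Introduction}

There are two main ways of estimating an extreme value index from randomly censored data. Einmahl, Fils-Villetard and Guillou \cite{EFG} divide a classical estimator by the proportion of uncensored observations in the tail. Worms and Worms give Kaplan--Meier weights to the excesses, for heavy tails in \cite{WW14} and for the Weibull domain of attraction in \cite{WW15}. This paper determines when the second method converges.

We begin with the model. Let $(X_i)_{i\ge1}$ and $(C_i)_{i\ge1}$ be independent i.i.d.\ sequences of nonnegative variables, with continuous distribution functions $F$ and $G$ and right endpoints $\tau_F$ and $\tau_G$. The data are
\[
Z_i=X_i\wedge C_i,\qquad \delta_i=\bI_{X_i\le C_i}\qquad(1\le i\le n).
\]
The distribution function $H$ of $Z_i$ satisfies $\bH=\bF\bG$, where $\bF=1-F$, and we put $U(y)=H^{\leftarrow}(1-1/y)$. The order statistics are $Z_{1,n}\le\dots\le Z_{n,n}$, with indicators $\delta_{1,n},\dots,\delta_{n,n}$. The Kaplan--Meier estimator of $F$ is given, for $s<Z_{n,n}$, by
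\[
1-\hat F_n(s)=\prod_{Z_{i,n}\le s}\Big(1-\frac{\delta_{i,n}}{n-i+1}\Big),
\]
and $\hat G_n$ is obtained by replacing $\delta_{i,n}$ with $1-\delta_{i,n}$. Throughout, the integers $k_n$ satisfy
\begin{equation}\label{kn}
k_n\to\infty,\qquad k_n=o(n).
\end{equation}
With $L_i=\log(Z_{n-i+1,n}/Z_{n-k_n,n})$ and $\alpha>0$, the two weighted moments of \cite{WW15} are
\begin{align*}
M^{(\alpha)}_{n,k_n}&=\frac1{n(1-\hat F_n(Z_{n-k_n,n}))}\sum_{i=1}^{k_n}\frac{\delta_{n-i+1,n}\,L_i^\alpha}{1-\hat G_n(Z^-_{n-i+1,n})},\\
\widetilde M^{(\alpha)}_{n,k_n}&=\frac1{n(1-\hat F_n(Z_{n-k_n,n}))}\sum_{i=1}^{k_n}\frac{i\,(L_i^\alpha-L_{i+1}^\alpha)}{1-\hat G_n(Z^-_{n-i+1,n})}.
\end{align*}
We write $F\in D(H_\gamma)$ when $F$ is in the maximum domain of attraction with index $\gamma$. Theorem 1 of \cite{WW15} gives the limit in probability of these moments, suitably normalized, for $\alpha\ge1$. It assumes
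\begin{equation}\tag{A}
F\in D(H_{\gamma_X}),\quad G\in D(H_{\gamma_C}),\quad \gamma_X<0,\quad\gamma_C<0,\quad\tau_F=\tau_G,
\end{equation}
together with a condition (K) which forces $k_n$ to exceed a power of $n$.

Later work has kept a regular variation assumption on the censoring, under which the proportion of uncensored extremes has a limit $p>0$. For heavy tails and $p>1/2$, asymptotic normality was studied in \cite{BWW}. Bladt and Rodionov \cite{BR} treat Kaplan--Meier integrals and a moment estimator in all domains of attraction. They use a second moment condition, which for heavy tails amounts to $p>1/2$, and their Remark 3.3 raises the question of consistency without it. Bladt and {\O}hlenschl{\ae}ger \cite[Theorem 7]{BO} prove the weak consistency of $M^{(1)}_{n,k_n}$ for two heavy tails and any $p$. Necir, Guesmia and Meraghni \cite{NGM} cover every $p\in(0,1)$ with a modified estimator. These are sufficient conditions for convergence in probability or in law.

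Almost sure results are available for complete data. Deheuvels, Haeusler and Mason \cite{DHM} identified $k_n/\log\log n\to\infty$ as the condition for the Hill estimator, and \cite{DEH} gives a sufficient condition for the moment estimator. Under censoring, \cite{ZLPP} proves strong consistency of a different estimator for heavy tails. We know of no earlier strong law for the weighted moments, and of no necessary condition for their convergence.

We obtain three characterizations. Theorem \ref{weak} treats convergence in probability, for every real $\gamma_X$ and with no regularity assumption on the tail of $G$. Theorem \ref{strong} treats almost sure convergence in the Weibull domain, for the same class of $G$. Theorem \ref{heavy} treats almost sure convergence for $\gamma_X\ge0$, where the criterion of \cite{DHM} turns out to be insufficient under censoring. No monotonicity of $(k_n)$ is required.

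The results are stated in Section \ref{results}. Section \ref{finite} gives finite sample bounds and examples, and Section \ref{concl} concludes. The proofs are in Section \ref{proofs}, except for those of the technical lemmas, which are in the Appendix.

\section{Results}\label{results}

\subsection{Assumptions}

We replace (A) by
\begin{equation}\tag{A$_0$}
F\in D(H_{\gamma_X})\ \text{ for some }\gamma_X\in\mathbb R,\qquad x^*:=\tau_F\le\tau_G .
\end{equation}
The second requirement only says that the tail of $F$ can be observed. By the classical description of the domains of attraction \cite[Section 1.2]{HF}, there is a positive function $\sigma$ such that, locally uniformly in $x\in\mathbb R$ as $t\uparrow x^*$,
\begin{equation}\label{doa}
\frac{\bF(te^{\sigma(t)x})}{\bF(t)}\longrightarrow\Psi(x):=
\begin{cases}(1+\gamma_Xx)_+^{-1/\gamma_X}&\text{if }\gamma_X<0,\\ e^{-x}&\text{if }\gamma_X\ge0.\end{cases}
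\end{equation}
We take $\sigma(t)=|\gamma_X|\log(x^*/t)$ if $\gamma_X<0$ and $\sigma(t)=\gamma_X$ if $\gamma_X>0$. If $\gamma_X=0$, then $t\sigma(t)$ is the usual auxiliary function and $\sigma(t)\to0$. Put $t_n=U(n/k_n)$, $a_n=\sigma(t_n)$ and
\[
l_\alpha=\int_0^\infty\Psi(x)\,d(x^\alpha)=
\begin{cases}|\gamma_X|^{-\alpha-1}Beta(|\gamma_X|^{-1},\alpha+1)&\text{if }\gamma_X<0,\\ \Gamma(\alpha+1)&\text{if }\gamma_X\ge0.\end{cases}
\]

The censoring enters our criteria through the function
\[
\rho_n(m)=\frac{\bF(U(n/m))}{\bF(t_n)},\qquad 0<m<n .
\]
This is the fraction of the tail of $F$ beyond $t_n$ which lies past the level where $m$ observations are expected to remain at risk. Since $\bH=\bF\bG$,
\begin{equation}\label{basic}
\frac{\bH(s')}{\bH(s)}\le\frac{\bF(s')}{\bF(s)}\le1\quad(s\le s'<x^*),
\qquad
1\le\frac{\rho_n(m')}{\rho_n(m)}\le\frac{m'}m\quad(m\le m').
\end{equation}
Thus $\rho_n$ is continuous and nondecreasing, with $\rho_n(0+)=0$ and $\rho_n(k_n)=1$. For $0<\beta<1$, let $m_n(\beta)$ be the largest solution of $\rho_n(m)=\beta$. By \eqref{basic},
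\begin{equation}\label{mn}
m_n(\beta)\le\beta k_n,\qquad m_n(c\beta)\le c\,m_n(\beta)\quad(0<c\le1).
\end{equation}

Let $I_j=\{2^j,\dots,2^{j+1}-1\}$. We call a positive sequence $(b_n)$ \emph{fast} if
\[
\sum_j\exp\Big(-c\min_{n\in I_j}b_n\Big)<\infty\quad\text{for every }c>0 .
\]
This holds if $b_n/\log\log n\to\infty$. The converse is true for nondecreasing $(b_n)$, because the terms of a convergent series with nonincreasing terms are $o(1/j)$.

The following two assumptions are needed only in Theorem \ref{heavy}(ii).
\begin{itemize}
\item[(P)] $\bF\circ U$ is regularly varying with index $-p$, where $0<p<1$.
\item[(V)] The ratio $\sigma(s)/\sigma(t)$ stays bounded away from $0$ and $\infty$ as $t\uparrow x^*$, uniformly over $s\ge t$ such that $\bF(s)\ge\bF(t)^2$.
\end{itemize}
Assumption (P) holds with $p=\gamma_C/(\gamma_X+\gamma_C)$ under (A), and also when $F$ and $G$ both have positive indices. Assumption (V) is automatic if $\gamma_X>0$. It holds for the Weibull, gamma and lognormal distributions, for which $\sigma$ is asymptotically proportional to a power of $-\log\bF$.

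\subsection{Asymptotic results}

In each statement, $\alpha>0$ is fixed and $M^*_n$ denotes either one of $M^{(\alpha)}_{n,k_n}$ and $\widetilde M^{(\alpha)}_{n,k_n}$.

\begin{theo}\label{weak}
Under (A$_0$) and \eqref{kn}, the following are equivalent:
\begin{itemize}
\item[(i)] $\rho_n(1)=\bF(U(n))/\bF(U(n/k_n))\to0$;
\item[(ii)] $M_n^*/a_n^\alpha\limprob l_\alpha$;
\item[(iii)] $\bF(Z_{n,n})/\bF(t_n)\limprob0$;
\item[(iv)] $D_n:=\sum_{i=1}^{k_n}\delta_{n-i+1,n}/i\limprob\infty$.
\end{itemize}
The implication (i)$\Rightarrow$(ii) remains true if $G$ depends on $n$, provided $t_n\to x^*$.
\end{theo}

\begin{theo}\label{strong}
Under (A$_0$) with $\gamma_X<0$ and \eqref{kn}, the following are equivalent:
\begin{itemize}
\item[(i)] $(m_n(\beta))_n$ is fast for every $\beta\in(0,1)$;
\item[(ii)] $M_n^*/a_n^\alpha\to l_\alpha$ almost surely;
\item[(iii)] $\bF(Z_{n,n})/\bF(t_n)\to0$ almost surely.
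\end{itemize}
When they hold, then for any $k_n'=o(n)$ the convergence in (ii) is uniform over $k_n\le k\le k_n'$, the moment based on $k$ excesses being divided by $\sigma(U(n/k))^\alpha$.
\end{theo}

\begin{cor}\label{corA}
Under (A), $M^*_n/a_n^\alpha\limprob l_\alpha$ for every sequence satisfying \eqref{kn}. The convergence is almost sure if and only if $(k_n)$ is fast.
\end{cor}

Under (A), the normalization $a_{n,k}$ of \cite{WW15} is equivalent to $pa_n$. Corollary \ref{corA} therefore contains Theorem 1 of \cite{WW15}. It removes (K), and it shows that under (K) the convergence is in fact almost sure.

For $\gamma_X\ge0$ the normalized excesses are unbounded, and the strong law changes. Let $r_n\in[1,k_n]$ be the unique solution of
\begin{equation}\label{rn}
r_n^\alpha\,\rho_n(r_n)=1 .
\end{equation}

\begin{theo}\label{heavy}
Assume (A$_0$) with $\gamma_X\ge0$, and \eqref{kn}.
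\begin{itemize}
\item[(i)] For any $G$, $M^*_n/a_n^\alpha\to l_\alpha$ almost surely as soon as
\[
\rho_n(\log\log n)\Big(1+\frac1{a_n}\log\frac{U(n\log^2n)}{t_n}\Big)^\alpha\to0 .
\]
\item[(ii)] Under (P) and (V), $M^*_n/a_n^\alpha\to l_\alpha$ almost surely if and only if $(r_n)$ is fast. Moreover $r_n=k_n^{p/(\alpha+p)+o(1)}$.
\end{itemize}
\end{theo}

If $\bF(U(y))\asymp y^{-p}$, then $r_n\asymp k_n^{p/(\alpha+p)}$. For nondecreasing $(k_n)$, the criterion in (ii) then becomes
\[
\frac{k_n}{(\log\log n)^{1+\alpha/p}}\longrightarrow\infty .
\]

We turn to the estimators of \cite{WW15}. With $M^{(\alpha)}$ standing for either version of the moments, they are
\[
\hat\gamma_{Mom}=M^{(1)}+1-\frac12\Big(1-\frac{(M^{(1)})^2}{M^{(2)}}\Big)^{-1},
\]
\[
\hat\gamma_1^{(\alpha)}=(V^{-1}+\alpha+1)^{-1},\qquad
\hat\gamma_2^{(\alpha)}=\frac{1-(\alpha+1)R}{(\alpha+1)(1-R)},
\]
where $V=1-\frac{\alpha+2}{\alpha+1}\frac{(M^{(\alpha+1)})^2}{M^{(\alpha)}M^{(\alpha+2)}}$ and $R=\frac{M^{(1)}M^{(\alpha)}}{M^{(\alpha+1)}}$. An undefined expression is given the value $0$.

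\begin{cor}\label{corE}
Assume (A$_0$) and \eqref{kn}.
\begin{itemize}
\item[(i)] If $\rho_n(1)\to0$, then $\hat\gamma_{Mom}\limprob\gamma_X$. If also $\gamma_X<0$, the same is true of $\hat\gamma_1^{(\alpha)}$ and $\hat\gamma_2^{(\alpha)}$. These convergences are almost sure whenever those of the moments involved are.
\item[(ii)] Under (A), each of these estimators is strongly consistent if and only if $(k_n)$ is fast.
\end{itemize}
\end{cor}

\begin{rmk}
By \eqref{basic}, condition (i) of Theorem \ref{strong} holds if $\rho_n(\log\log n)\to0$. For any $G$, this can be achieved by letting $n/k_n$ tend to infinity slowly enough. The uniformity in Theorem \ref{strong} covers every data-driven choice of $k$ in $[k_n,k_n']$.
\end{rmk}

\begin{rmk}
The exponent $1+\alpha/p$ has a simple origin. With probability $e^{-O(m)}$, the maximum is an outlier with normalized log-excess of order $m$, and the next $m$ observations are all censored. The outlier then inherits their weight, which is about $(m/k_n)^p$. It shifts the moment by about $m^\alpha(m/k_n)^p$, which is of order one when $m\asymp r_n$. This cannot happen with complete data or with bounded normalized excesses.
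\end{rmk}

\section{Finite sample behavior}\label{finite}

The proofs give two non-asymptotic bounds. The constants $K_0$ and $c_0$ are the absolute constants of Lemma \ref{KM} below.

\begin{prop}\label{fs}
Assume (A$_0$).
\begin{itemize}
\item[(i)] Let $\gamma_X<0$ and $\eps>0$. There is $\eta>0$, depending only on $F$, $\alpha$ and $\eps$, such that for all $G$, $n$ and $k_n$ with $\bF(t_n)\le\eta$,
\[
\bP\big(|M_n^*/a_n^\alpha-l_\alpha|>\eps\big)\le K_0\exp(-c_0\eta^2m_n(\eta)).
\]
\item[(ii)] For $1\le m\le k_n/2$,
\[
\bP\big(|D_n+\log\rho_n(1)|>5+2\log m\big)\le K_0e^{-c_0m/4}.
\]
\end{itemize}
\end{prop}

Under (A), the first bound decays exponentially in $k_n$. The second shows that the quantity which decides consistency can be read from the data, since $e^{-D_n}$ estimates $\rho_n(1)$ up to a factor bounded in probability. We report no simulations, and illustrate the criteria by three examples.

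\medskip\noindent\emph{Reverse Burr distributions.} The models simulated in \cite{WW15} satisfy (A). All the estimators are strongly consistent for $k_n=\lceil(\log\log n)^2\rceil$. None of them is strongly consistent for $k_n=\lceil\log\log n\rceil$, although all are weakly consistent.

\medskip\noindent\emph{Almost all extremes censored.} Let $F$ be uniform on $[0,1]$, and let $\bG(1-s)=s^{-1}e^{1-1/s}$ for $0<s\le1$. Then $\bF(U(y))=1/(1+\log y)$, which corresponds to $p=0$, and
\[
\rho_n(m)=\frac{1+\log(n/k_n)}{1+\log(n/m)} .
\]
The normalized moments converge to $l_\alpha$ in probability if and only if $\log k_n/\log n\to1$. In that case they also converge almost surely.

\medskip\noindent\emph{Pareto tails.} Let $F=G$ be a Pareto distribution, so that $p=1/2$, and let $(k_n)$ be nondecreasing. The censored Hill estimator $M^{(1)}_{n,k_n}$ of \cite{WW14} is strongly consistent if and only if $k_n/(\log\log n)^3\to\infty$.

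\section{Conclusion}\label{concl}

The weak law for the weighted moments has an exact criterion in every domain of attraction and under arbitrary continuous censoring. In the Weibull domain the same is true of the strong law, and both laws hold exactly when the sample maximum is close to the endpoint on the scale of the threshold. For $\gamma_X\ge0$, our exact criterion for the strong law requires (P) and (V). Without them we have only the sufficient condition of Theorem \ref{heavy}(i), and the exact criterion remains open.

\section{Proofs of the theorems}\label{proofs}

We abbreviate $k_n$, $t_n$, $a_n$, $l_\alpha$ and $Z_{n-k_n,n}$ to $k$, $t$, $a$, $l$ and $T$, and we ignore the null event on which there are ties. The letter $K$ denotes a constant which may change from line to line. Let $\mu$ be the law of $(Z_1,\delta_1)$, let $\Lambda=-\log\bF$, and put
\[
Y_n(s)=\#\{i\le n:Z_i>s\},\qquad \hS(s)=(1-\hat F_n(s))\,\bI_{s<Z_{n,n}},\qquad \Psi_n(x)=\frac{\hS(Te^{ax})}{\hS(T)} .
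\]

Set $w_i=\hS(Z_{n-i,n})/\hS(T)=\prod_{j=i+1}^k(1-\delta_{n-j+1,n}/j)$ for $1\le i\le k$, and $w_0=(1-\delta_{n,n})w_1$. The identity $\hS(Z_{n-i,n})(1-\hat G_n(Z^-_{n-i+1,n}))=i/n$ gives
\[
\widetilde M^{(\alpha)}_{n,k}=\sum_{i=1}^k w_i(L_i^\alpha-L_{i+1}^\alpha),\qquad M^{(\alpha)}_{n,k}=\sum_{i=1}^k(w_i-w_{i-1})L_i^\alpha .
\]
Summing by parts, as in Proposition 1 of \cite{WW15}, we get
\begin{equation}\label{rep}
\frac{\widetilde M^{(\alpha)}_{n,k}}{a^\alpha}=\int_0^\infty\Psi_n\,d(x^\alpha),\qquad
\frac{M^{(\alpha)}_{n,k}}{a^\alpha}=\int_0^\infty(\Psi_n-w_0)_+\,d(x^\alpha).
\end{equation}
Hence $M^{(\alpha)}_{n,k}\le\widetilde M^{(\alpha)}_{n,k}$, with equality if $\delta_{n,n}=1$. Both are functions of the $k+1$ largest observations and their indicators.

For $0<m<n$ and $0<\eta\le1$, let $\Omega_n(m,\eta)$ be the event that
\[
e^{-\eta}\le\frac{Y_n(s)}{n\bH(s)}\le e^\eta\quad\text{and}\quad e^{-\eta}\le\frac{\hS(s)}{\bF(s)}\le e^\eta\qquad\text{for all }s\le U(n/m).
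\]
This event does not involve $k$. Its probability is unchanged if $\mu$ is modified only on $\{Z>U(n/m)\}$.

We use three lemmas, proved in the Appendix together with Lemma \ref{potter} on regular variation. The first is a maximal inequality in the line of the relative error bounds of Cs\"org\H{o} \cite{Cs} and Gin\'e and Guillou \cite{GG}. The second is a variant of a classical first moment inequality (see \cite{Gill,Mauro}).

\begin{lem}\label{KM}
There are absolute constants $K_0,c_0>0$ such that, for all continuous $F$ and $G$, all integers $N$, all $0<m<N$ and all $0<\eta\le1$,
\[
\bP\Big(\bigcup_{N\le n<2N}\Omega_n(m,\eta)^c\Big)\le K_0e^{-c_0\eta^2m}.
\]
\end{lem}

\begin{lem}\label{mean}
Let $s<x^*$. Suppose the pairs $(Z_i,\delta_i)$ are i.i.d.\ with a law $\nu\ll\mu$ such that $\nu(Z\in dx,\delta=1)\ge\nu(Z>x)\,d\Lambda(x)$ on $[0,s]$. Then $\bE\,\hS(s)\le\bF(s)$. In particular, this holds for $\nu=\mu$.
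\end{lem}

The third lemma turns a change of measure into an almost sure lower bound. It plays the part of the lower class tests for maxima (see \cite{Klass}), for events which depend on the whole sample.

\begin{lem}\label{BC}
For $j$ in an infinite set $\mathcal J$, let $n_j\in I_j$ and $0<m_j<n_j$. Let $\nu_j$ be a probability measure with density $f_j$ with respect to $\mu$, where $f_j=1$ on $\{Z\le U(n_j/m_j)\}$. Let $B_j$ be an event depending on the first $n_j$ observations. Suppose that, for some $K,c>0$,
\[
\liminf_j\nu_j^{\otimes n_j}(B_j)>0,\qquad \prod_{i\le n_j}f_j(Z_i,\delta_i)\le Ke^{cm_j}\ \text{ on }B_j,\qquad \sum_{j\in\mathcal J}e^{-2cm_j}=\infty .
\]
Then $\bP(B_j\text{ infinitely often})>0$.
\end{lem}

\subsection{Upper and lower bounds for the moments}

Let $m\le k/2$, $\eta\le1/2$ and $u=U(n/m)$. On $\Omega_n(m,\eta)$ we have $0<Y_n(u)<k=Y_n(T)$. Hence $T<u<Z_{n,n}$, and the bounds defining $\Omega_n(m,\eta)$ apply at $s=T$. They give $|\log(\bH(T)/\bH(t))|\le\eta$, so by \eqref{basic},
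\begin{equation}\label{thr}
|\log(\bF(T)/\bF(t))|\le\eta,\qquad|\log(\hS(T)/\bF(t))|\le2\eta .
\end{equation}
Write $x(s)=a^{-1}\log(s/t)$ and $y(s)=a^{-1}\log(s/T)$. The contribution of the region beyond $u$ to the first integral in \eqref{rep} is
\[
J_n=\int_{y(u)}^\infty\Psi_n(x)\,d(x^\alpha).
\]

\begin{prop}\label{upper}
For every $\eps\in(0,1/2]$ there is $\eta_0\in(0,1/2]$, depending only on $F$, $\alpha$ and $\eps$, with the following property. If $\eta\le\eta_0$, $\bF(t)\le\eta$ and $m\le k/2$, then on $\Omega_n(m,\eta)$,
\begin{equation}\label{u1}
|x(T)|\le\eps,\qquad\Big|\frac{\hS(T)}{\bF(t)}-1\Big|\le\eps,\qquad\frac{\rho_n(m)}3\le\Psi_n(y(u))\le4\rho_n(m).
\end{equation}
If moreover $\rho_n(m)\le\eta$, then on the same event,
\begin{gather}
\big|\widetilde M^{(\alpha)}_{n,k}/a^\alpha-J_n-l\big|\le\eps,\qquad |M^*_n/a^\alpha-l|\le\eps+J_n,\label{u2}\\
J_n\le4\rho_n(m)\,(1+x(Z_{n,n}))^\alpha.\label{u3}
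\end{gather}
\end{prop}

By \eqref{mn}, the condition $\rho_n(m)\le\eta$ itself implies $m\le k/2$.

\begin{proof}
Since $\Psi(\eps)<1<\Psi(-\eps)$, relations \eqref{doa} and \eqref{thr} give the first two bounds in \eqref{u1} for small $\eta$. The third follows from the second and the bounds on $\hS(u)$. Inequality \eqref{u3} holds because $\Psi_n$ is nonincreasing and vanishes beyond $y(Z_{n,n})\le1+x(Z_{n,n})$.

To prove \eqref{u2}, consider any sequence of choices of $G,n,k,m$ and of a sample in $\Omega_n(m,\eta)$, which satisfies the hypotheses with $\eta\to0$. Along it, $x(T)\to0$ and $\hS(T)/\bF(t)\to1$. Put $g(x)=\bF(Te^{ax})/\bF(t)$, so that $g(x)\to\Psi(x)$ by \eqref{doa}. For $x<y(u)$ we have $\Psi_n(x)=(1+o(1))g(x)$ uniformly. For $x\ge y(u)$ we have $g(x)\le\rho_n(m)\to0$. Hence
\[
\Psi_n(x)\,\bI_{x<y(u)}\to\Psi(x)\qquad(x\ge0).
\]
By Lemma \ref{potter}(i), the left side is at most $K(1+x)^{-\alpha-1}$. Also $w_0\le\Psi_n(y(u))\to0$. By dominated convergence, both integrals in \eqref{rep}, restricted to $[0,y(u))$, tend to $l$. The remaining part of each lies in $[0,J_n]$, and it equals $J_n$ for the first one. As the sequence was arbitrary, \eqref{u2} holds for all small $\eta$.
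\end{proof}

\begin{prop}\label{lower}
Let $0<\beta<1$. Suppose that, along a sequence of sample sizes $n$, the numbers $m=m(n)\le k/2$ satisfy $\rho_n(m)\ge\beta$. Put $u=U(n/m)$ and $u'=U(2n/m)$. Let $\nu_n$ have density $1$ on $\{Z\le u\}$, $2$ on $\{u<Z\le u'\}$ and $0$ elsewhere, with respect to $\mu$. Then there are $\kappa,K>0$ such that the events
\[
B_n=\big\{\widetilde M^{(\alpha)}_{n,k}\le(l-\kappa)a^\alpha,\ \ Z_{n,n}\le u',\ \ Y_n(u)\le2m+K\big\}
\]
satisfy $\liminf\nu_n^{\otimes n}(B_n)>0$. On $B_n$, the density of $\nu_n^{\otimes n}$ is at most $2^K4^m$, and $\bF(Z_{n,n})/\bF(t)\ge\beta/2$.
\end{prop}

\begin{proof}
The last sentence follows from the definitions and from $\rho_n(m/2)\ge\beta/2$. We now work under $\nu_n^{\otimes n}$. On $(u,u')$ we have
\[
\nu_n(Z\in dx,\delta=1)=2\bH(x)\,d\Lambda(x),\qquad\nu_n(Z>x)\le2\bH(x).
\]
So Lemma \ref{mean} gives $\bE\,\hS(s)\le\bF(s)\bI_{s<u'}$ for all $s$.

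Fix $\eps\le1/2$, and take $\eta=\eta_0$ from Proposition \ref{upper}. The event $\Omega_n(k/2,\eta)$ has the same probability as under $\bP$, which tends to $1$. On it, for large $n$, \eqref{u1} gives
\[
\frac{\widetilde M^{(\alpha)}_{n,k}}{a^\alpha}\le W_n:=\frac1{1-\eps}\int_0^\infty\frac{\hS(te^{a(x-\eps)})}{\bF(t)}\,d(x^\alpha).
\]
Since $s<u'$ implies $\bF(s)/\bF(t)\ge\beta/2$, relation \eqref{doa} and Lemma \ref{potter}(i) yield
\[
\limsup\bE W_n\le\frac1{1-\eps}\int_0^\infty\Psi(x-\eps)\,\bI_{\Psi(x-\eps)\ge\beta/2}\,d(x^\alpha).
\]
As $\eps\to0$, the right side tends to $\int\Psi\,\bI_{\Psi\ge\beta/2}\,d(x^\alpha)<l$. Choose $\eps$ and $\kappa>0$ so that it is at most $l-2\kappa$. By Markov's inequality, the probability of $\{W_n\le l-\kappa\}$ has lower limit at least $\kappa/l$.

Finally $Y_n(u)$ is binomial with mean $m$, so it exceeds $2m+K$ with probability at most $m/(m+K)^2\le1/K$. Take $K=2l/\kappa$.
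\end{proof}

\subsection{Proof of Proposition \ref{fs} and Theorem \ref{weak}}

If $\gamma_X<0$, then $x(Z_{n,n})\le1/|\gamma_X|$. By \eqref{u2} and \eqref{u3}, for every $\eps>0$ and all small enough $\eta$,
\begin{equation}\label{weib}
\bF(t)\le\eta\ \text{ and }\ \rho_n(m)\le\eta\quad\Longrightarrow\quad|M_n^*/a^\alpha-l|\le\eps\ \text{ on }\Omega_n(m,\eta).
\end{equation}
Lemma \ref{KM} with $m=m_n(\eta)$ gives Proposition \ref{fs}(i).

For part (ii), work on $\Omega_n(m,1/2)$. By \eqref{thr}, $\log(\hS(T)/\hS(u))$ is within $3/2$ of $-\log\rho_n(m)$, which is within $\log m$ of $-\log\rho_n(1)$. It is also within $1$ of $\sum_{Y_n(u)<i\le k}\delta_{n-i+1,n}/i$, because
\begin{equation}\label{logs}
0\le-\log(1-1/i)-1/i\le\frac1{i(i-1)}\qquad(i\ge2).
\end{equation}
The other terms of $D_n$ add up to at most $1+\log(2m)$. This proves part (ii). It follows that $D_n+\log\rho_n(1)=O_\bP(1)$, so (i) and (iv) of Theorem \ref{weak} are equivalent.

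By \eqref{basic}, $|\log(\bF(Z_{n,n})/\bF(U(n)))|\le|\log(n\bH(Z_{n,n}))|=O_\bP(1)$. So (i) and (iii) are equivalent.

Assume (i). Fix $\eps\le1/2$, $\eta=\eta_0$, $m\ge1$ and $A\ge1$. Then $\rho_n(m)\le m\rho_n(1)\to0$. For large $n$, on $\Omega_n(m,\eta)$, \eqref{u1} gives
\[
J_n\le4\rho_n(m)A^\alpha+2\int_A^\infty\frac{\hS(te^{a(x-1)})}{\bF(t)}\,d(x^\alpha).
\]
As in the proof of \cite[Theorem 7]{BO}, we bound this remote part through its expectation. By Lemmas \ref{mean} and \ref{potter}(i), the expectation of the last term is at most $K/A$. Thus \eqref{u2} gives
\[
\limsup_n\bP\big(|M_n^*/a^\alpha-l|>3\eps\big)\le K_0e^{-c_0\eta^2m}+\frac K{A\eps}.
\]
Letting $m$ and $A$ tend to infinity proves (ii). None of the constants depends on $G$, which proves the last assertion of the theorem.

If (i) fails, then $\rho_n(1)\ge\beta>0$ along a subsequence. Proposition \ref{lower} with $m=1$ gives $\liminf\bP(B_n)>0$ along it, so (ii) fails for both moments.\qed

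\subsection{Proof of Theorem \ref{strong} and Corollary \ref{corA}}

Assume (i). Fix $\eps>0$, take $\eta$ small enough for \eqref{weib}, and put $m_j=\min_{n\in I_j}m_n(\eta)$. By Lemma \ref{KM} and the Borel--Cantelli lemma, almost surely, $\Omega_n(m_j,\eta)$ occurs for all $n\in I_j$ and all large $j$. Then \eqref{weib} gives $|M_n^*/a^\alpha-l|\le\eps$, and $Z_{n,n}>U(n/m_j)$ gives $\bF(Z_{n,n})/\bF(t)\le\eta$. This proves (ii) and (iii).

Replacing $k_n$ by a larger $k\le k_n'$ can only decrease $\rho_n(m_j)$, and it leaves $\Omega_n(m_j,\eta)$ unchanged. Since $\bF(U(n/k_n'))\to0$, the convergence is uniform.

If (i) fails, there are $\beta_0\in(0,1)$ and $c\in(0,1]$ such that $\sum_j\exp(-c\min_{I_j}m_n(\beta_0))=\infty$. Put $\beta=c\beta_0/3$. Let $n_j$ minimize $m_n(\beta)$ over $I_j$, and let $m_j$ be the minimum. By \eqref{mn}, $m_j\le k_{n_j}/3$ and $\sum_je^{-3m_j}=\infty$. Since $4<e^{3/2}$, Lemma \ref{BC} applies to the measures and events of Proposition \ref{lower}. With positive probability, $B_{n_j}$ occurs infinitely often, and then neither (ii) nor (iii) holds.

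Under (A), assumption (P) gives $\rho_n(xk_n)\to x^p$ for every $x>0$. Hence $\rho_n(1)\to0$ and $m_n(\beta)\sim\beta^{1/p}k_n$, and Corollary \ref{corA} follows.\qed

\subsection{Proof of Theorem \ref{heavy}}

\emph{Part (i).} Fix $\eps\le1/2$ and $\eta=\eta_0$. For $n\in I_j$ take $m=2\log j/(c_0\eta^2)$. By Lemma \ref{KM}, almost surely, $\Omega_n(m,\eta)$ occurs for all large $n$. By \eqref{basic}, $\rho_n(m)=O(\rho_n(\log\log n))$.

Since $\sum1/(n\log^2n)<\infty$, almost surely $Z_n\le U(n\log^2n)$ for large $n$. The right side increases to $x^*$, so the same bound holds eventually for $Z_{n,n}$. Hence $J_n\to0$ by \eqref{u3}, and \eqref{u2} concludes the proof.

\medskip\noindent\emph{Part (ii), preliminaries.} Potter's bounds \eqref{pot} for $\bF\circ U$, inserted in \eqref{rn}, give $r_n=k^{p/(\alpha+p)+o(1)}$. In particular $\rho_n(r_n)=r_n^{-\alpha}\to0$ and $\log k=o(r_n)$. Write $r_j^*=\min_{I_j}r_n$.

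For $n\in I_j$ and $m\le j$, put $v=U(ne^m)$. By \eqref{basic} and \eqref{pot}, for large $n$,
\begin{equation}\label{gap}
pm/2\le\Lambda(v)-\Lambda(t)\le\log k+m .
\end{equation}
If $k\le\sqrt n$, the right side is at most $2\log n$, while $\Lambda(t)\sim p\log(n/k)$ is at least $(p/3)\log n$. Thus $\Lambda(v)\le(1+6/p)\Lambda(t)$, and Lemma \ref{potter}(ii) gives constants $c_1,K>0$ such that
\begin{equation}\label{xv}
c_1m\le1+x(v)\le K(m+\log k)\qquad\text{if }k\le\sqrt n .
\end{equation}

\medskip\noindent\emph{Sufficiency.} Let $(r_n)$ be fast. Fix $\eps\le1/2$, $\eta=\eta_0$ and $\theta\in(0,1)$. For $n\in I_j$ take $m=m_j=\min(\theta r_j^*,j)$. Then $\sum_je^{-cm_j}<\infty$ for every $c>0$, and
\[
\bP\Big(\max_{i<2^{j+1}}Z_i>U(2^je^{m_j})\Big)\le2e^{-m_j}.
\]
With Lemma \ref{KM}, this shows that almost surely, for all large $n$, $\Omega_n(m,\eta)$ occurs and $Z_{n,n}\le v$. By \eqref{u3}, $J_n\le4r_n^{-\alpha}(1+x(v))^\alpha$.

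For those $n$ with $k\le\sqrt n$, \eqref{xv} gives $J_n\le K\theta^\alpha+o(1)$, with $K$ independent of $\theta$. For the others, $r_n$ exceeds a fixed positive power of $n$. Moreover, \eqref{gap} and Lemma \ref{potter}(i) give $(1+x(v))^b=O(n^3)$ for every $b>0$. So $J_n\to0$ along these $n$. By \eqref{u2}, almost surely,
\[
\limsup|M_n^*/a^\alpha-l|\le\eps+K\theta^\alpha ,
\]
and $\eps$ and $\theta$ are arbitrary.

\medskip\noindent\emph{Necessity.} We first check that $p$ is the ultimate proportion of uncensored data. We have $\mu(Z>s,\delta=1)=\bE(\Lambda(Z_1)-\Lambda(s))_+$, and therefore
\begin{equation}\label{prop}
y\,\mu(Z>U(y),\delta=1)=\int_1^\infty\big\{\Lambda(U(yx))-\Lambda(U(y))\big\}\frac{dx}{x^2}\longrightarrow p\qquad(y\to\infty).
\end{equation}
Indeed, the term in braces tends to $p\log x$ and is at most $\log x$.

Suppose that $\sum_je^{-c_2r_j^*}=\infty$ for some $c_2>0$. The series still diverges over $\mathcal J=\{j:r_j^*\le j\}$. For $j\in\mathcal J$, let $n=n_j\in I_j$ attain the minimum $r_j^*$. Then $k$ is at most a fixed power of $j$, so $k\le\sqrt n$ for large $j$. Put
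\[
c=1+2\log\frac2{1-p},\qquad\theta=\min\Big(\frac12,\frac{c_2}{2c}\Big),\qquad m=m_j=\theta r_n ,
\]
so that $m_j\to\infty$ and $\sum_{\mathcal J}e^{-2cm_j}=\infty$. With $u=U(n/m)$ and $v=U(ne^m)$, let
\[
E_1=\{Z>v,\ \delta=1\},\qquad E_0=\{u<Z\le v,\ \delta=0\}.
\]
By \eqref{prop}, $n\mu(E_1)\sim pe^{-m}$ and $n\mu(E_0)\sim(1-p)m$.

Let $\nu_j$ agree with $\mu$ on $\{Z\le u\}$. Let it give the remaining mass $m/n$ to $E_1$ and $E_0$, in amounts $1/n$ and $(m-1)/n$, proportionally to $\mu$ on each set. For large $j$, its density is at most $2e^m/p$ on $E_1$ and at most $2/(1-p)$ on $E_0$.

Put $\kappa=c_1^\alpha\theta^{1+\alpha}/3$, $\eps=\min(\kappa/3,1/2)$ and $\eta=\eta_0$. Let $B_j$ be the event that $\Omega_n(m,\eta)$ occurs, that exactly one observation lies in $E_1$, and that all other observations beyond $u$ lie in $E_0$. By Lemma \ref{KM}, $\nu_j^{\otimes n}(B_j)\to e^{-1}$. On $B_j$ we have $Y_n(u)\le2m$, so the density of $\nu_j^{\otimes n}$ is at most $(2/p)e^{cm}$. By Lemma \ref{BC}, $B_j$ occurs infinitely often with positive probability.

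On $B_j$, we have $\delta_{n,n}=1$, so the two moments coincide. Also $Z_{n,n}>v$, and $\hS$ is constant on $[u,Z_{n,n})$. By \eqref{u1} and \eqref{xv}, for large $j$,
\begin{align*}
J_n&=\Psi_n(y(u))\big\{y(Z_{n,n})^\alpha-y(u)^\alpha\big\}\\
&\ge\tfrac13\rho_n(m)(c_1m-2)^\alpha-4\rho_n(m)(1+x(u))^\alpha .
\end{align*}
Lemma \ref{potter}(i) with $b=\alpha+1$ bounds the last term by $K\rho_n(m)^{1/(\alpha+1)}$, which tends to $0$. By \eqref{basic}, $\rho_n(m)\ge\theta r_n^{-\alpha}$. Hence $J_n\ge\kappa-o(1)$, and \eqref{u2} gives $M_n^*/a^\alpha\ge l+\kappa/2$ on $B_j$ for large $j$. So the strong law fails.\qed

\subsection{Proof of Corollary \ref{corE}}

Put $\gamma_-=\min(\gamma_X,0)$. Then $a_n\to\max(\gamma_X,0)$, and
\[
l_1=\frac1{1-\gamma_-},\qquad\frac{l_{\alpha+1}}{l_\alpha}=\frac{\alpha+1}{1-(\alpha+1)\gamma_-}.
\]
Substituting these limits in the estimators gives (i). With Corollary \ref{corA}, it also gives the sufficiency in (ii).

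Conversely, assume (A), and suppose that $\sum_j\exp(-c_3k_{n_j})=\infty$ for some $c_3>0$ and $n_j\in I_j$. Fix $0<\theta<\min(1,c_3/6,\gamma_X/\gamma_C)$. For $n=n_j$ put $m=2k$ and $u=U(n/m)$. For large $j$ we have $\bG(u)\le\bF(u)^\theta$. Consider the auxiliary model with survival functions
\[
\bF^{1+\theta}\qquad\text{and}\qquad\min\big(1,\bG/\bF(u)^\theta\big).
\]
Its lifetime distribution is fixed and has index $\gamma_X/(1+\theta)$. It gives mass $\bH(u)$ to $\{Z>u\}$, where its density with respect to $\mu$ is $(1+\theta)^\delta(\bF(Z)/\bF(u))^\theta\le1+\theta$.

Beyond $u$, the survival function of $Z$ in this model is proportional to $\bF^{1+\theta}\bG$, which is regularly varying at $x^*$. The distance to $x^*$ of its quantile of order $1-1/n$ is therefore negligible compared with that of its quantile of order $1-k/n$. So condition (i) of Theorem \ref{weak} holds in the auxiliary model. By the last assertion of that theorem, the estimator under study, say $\hat\gamma$, tends in probability to $\gamma_X/(1+\theta)$ in this model.

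Let $\nu_j$ agree with $\mu$ on $\{Z\le u\}$ and with the auxiliary model on $\{Z>u\}$. In both models $k<Y_n(u)\le3k$ with probability tending to $1$, and then $\hat\gamma$ depends only on the observations beyond $u$. Hence the event
\[
B_j=\{|\hat\gamma-\gamma_X|>\theta|\gamma_X|/3,\ \ Y_n(u)\le3k\}
\]
satisfies $\nu_j^{\otimes n}(B_j)\to1$. On $B_j$ the density is at most $e^{3\theta k}$. Lemma \ref{BC} applies with $c=3\theta/2$, so $\hat\gamma$ is not strongly consistent.\qed

\section{Appendix}

\subsection{Regular variation and Potter-type bounds}

We use Potter's bounds in the following form \cite[Proposition B.1.9]{HF}. If $f$ is regularly varying with index $-p$ and $\eps>0$, then for all large $y$ and all $x\ge1$,
\begin{equation}\label{pot}
\tfrac12x^{-p-\eps}\le f(yx)/f(y)\le2x^{-p+\eps}.
\end{equation}

\begin{lem}\label{potter}
Assume \eqref{doa}. The following hold for $t$ close enough to $x^*$.
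\begin{itemize}
\item[(i)] For each $b>0$ there is $K$ such that $\bF(te^{\sigma(t)x})/\bF(t)\le K(1+x)^{-b}$ for all $x\ge0$.
\item[(ii)] Let $\gamma_X\ge0$, assume (V), and fix $B>1$. Then, uniformly over $s\ge t$ with $\Lambda(s)\le B\Lambda(t)$,
\[
1+\frac{\log(s/t)}{\sigma(t)}\asymp1+\Lambda(s)-\Lambda(t).
\]
\end{itemize}
\end{lem}

\begin{proof}
If $\gamma_X<0$, the ratio in (i) vanishes for $x\ge1/|\gamma_X|$, and there is nothing to prove. Let $\gamma_X\ge0$, and define $s_0=t$ and $s_{i+1}=s_ie^{\sigma(s_i)}$. As $t\uparrow x^*$, both $\bF(s_1)/\bF(t)$ and $\bF(s_1e^{\sigma(t)})/\bF(s_1)$ tend to $e^{-1}$. By \eqref{doa} at the point $s_1$ and monotonicity, $\sigma(t)/\sigma(s_1)\to1$. So, for $t$ close to $x^*$ and all $i$,
\[
\tfrac13\le\bF(s_{i+1})/\bF(s_i)\le\tfrac12,\qquad\sigma(s_{i+1})\le2^{1/b}\sigma(s_i).
\]
In particular $s_i\uparrow x^*$. For $s_i\le s<s_{i+1}$ we get
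\[
i\log2\le\Lambda(s)-\Lambda(t)\le(i+1)\log3,\qquad\sum_{h<i}\sigma(s_h)\le\log(s/t)\le\sum_{h\le i}\sigma(s_h).
\]
The last sum is at most $K2^{i/b}\sigma(t)$, which proves (i). In case (ii), applying (V) at most $\lceil\log_2B\rceil$ times gives $\sigma(s_h)\asymp\sigma(t)$ for $h\le i$. Both sides in (ii) are then of order $1+i$.
\end{proof}

\subsection{Proof of Lemma \ref{KM}}

\emph{Step 1.} Let $\xi_i$ be i.i.d.\ uniform on $[0,1]$, and put $\zeta_n(s)=\sum_{i\le n}(\bI_{\xi_i\le s}-s)$. We claim that, for $q>0$ and $0<x\le8Nq$,
\begin{equation}\label{max}
\bP\Big(\max_{n\le2N}\ \sup_{s\le q\wedge1}|\zeta_n(s)|>x\Big)\le16\exp\Big(-\frac{x^2}{32Nq}\Big).
\end{equation}
First let $q\le1/2$ and $|\lambda|\le1/2$. The variables $\sup_{s\le q}\exp(\lambda\zeta_n(s)/(1-s))$ form a submartingale in $n$. Since $\zeta_{2N}(s)/(1-s)$ is a martingale in $s$, Doob's $L^2$ inequality bounds their expectation at $n=2N$ by
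\[
4\,\bE\exp\big(\lambda\zeta_{2N}(q)/(1-q)\big)\le4\exp(8Nq\lambda^2).
\]
Here we used $e^z-1-z\le z^2$ for $|z|\le1$. Doob's maximal inequality with $\lambda=\pm x/(16Nq)$ gives \eqref{max} with $8$ in place of $16$. For $q>1/2$, apply this to $[0,1/2]$ and, by symmetry, to $[1/2,1]$; the probability is zero if $x>2N$.

\medskip\noindent\emph{Step 2.} Put $\eps=\eta/13$. We may assume $\eps^2m\ge64$, since otherwise the lemma is trivial for $K_0$ large. Let $v(s)=n\bH(s)$ and $Y^1_n(s)=\#\{i\le n:\delta_iZ_i>s\}$, and put
\[
\Delta(s)=Y_n(s)-v(s),\qquad\Delta^1(s)=Y_n^1(s)-\bE Y_n^1(s).
\]
By the quantile transformation of $Z_i$ and of $\delta_iZ_i$, inequality \eqref{max} applies to each of $\Delta$ and $\Delta^1$ on $\{s:\bH(s)\le q\}$. We use it for $h=0,1,\dots$ with $q=2^{h+1}m/N$ and $x=\eps2^{3h/4}m$, which covers the range $2^hm\le v(s)<2^{h+1}m$. The exceptional event has probability at most
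\[
32\sum_{h\ge0}\exp(-\eps^22^{h/2}m/64)\le K\exp(-\eps^2m/64),
\]
with $K$ absolute. Outside it, for all $N\le n<2N$,
\begin{equation}\label{weight}
|\Delta(s)|\vee|\Delta^1(s)|\le\eps\,m^{1/4}v(s)^{3/4}\quad\text{whenever }v(s)\ge m.
\end{equation}
As $v$ is continuous, the left limits obey the same bound.

\medskip\noindent\emph{Step 3.} Assume \eqref{weight}, and let $s\le U(n/m)$. Then $|Y_n(s)/v(s)-1|\le\eps$, which gives the first requirement of $\Omega_n(m,\eta)$. It also gives $Y_n(s)\ge m/2$.

Let $N_n=Y^1_n(0)-Y_n^1$ count the uncensored observations. At the jumps of $N_n$ in $(0,s]$, the numbers $Y_n(x-)$ are distinct integers larger than $Y_n(s)$, and $Y_n(x-)\le3v(x)/2$. By \eqref{logs},
\[
\Big|\log\hS(s)+\int_0^s\frac{dN_n(x)}{Y_n(x-)}\Big|\le\frac1{Y_n(s)}\le\eps .
\]
By \eqref{weight},
\[
\int_0^s\Big|\frac1{Y_n(x-)}-\frac1{v(x)}\Big|\,dN_n(x)\le\eps\,(3m/2)^{1/4}\sum_{i>Y_n(s)}i^{-5/4}\le6\eps .
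\]
Finally $\Lambda(s)=\int_0^sv^{-1}\,d\,\bE N_n$, and integration by parts gives
\[
\Big|\int_0^s\frac{dN_n}v-\Lambda(s)\Big|=\Big|\int_0^s\frac{d\Delta^1}v\Big|\le2\eps+\eps\,m^{1/4}\int_m^\infty w^{-5/4}\,dw=6\eps .
\]
Adding the three bounds, $|\log(\hS(s)/\bF(s))|\le13\eps=\eta$.\qed

\subsection{Proof of Lemma \ref{mean}}

Let $g=\bE\,\hS$, and let $N_n$ be as above. At each jump of $N_n$, the function $\hS$ decreases by $\hS(x-)/Y_n(x-)$, and elsewhere it does not increase. The compensator of $N_n$ is $\int Y_n(x-)\,d\Lambda_\nu(x)$, where $d\Lambda_\nu(x)=\nu(Z\in dx,\delta=1)/\nu(Z>x)$. By assumption, $d\Lambda_\nu\ge d\Lambda$ wherever $\nu(Z>x)>0$. Also $\hS(x-)=0$ when $Y_n(x-)=0$. Therefore, for $s_1<s_2\le s$,
\[
g(s_2)-g(s_1)\le-\int_{s_1}^{s_2}\bE\,\hS(x-)\,d\Lambda(x)\le-g(s_2)\big(\Lambda(s_2)-\Lambda(s_1)\big).
\]
Split $[0,s]$ into $h$ intervals with equal increments of $\Lambda$. This gives $g(s)\le(1+\Lambda(s)/h)^{-h}$, and we let $h\to\infty$.\qed

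\subsection{Proof of Lemma \ref{BC}}

\emph{Step 1.} We construct an infinite set $\mathcal J'\subset\mathcal J$ such that
\begin{equation}\label{sparse}
\sum_{j\in\mathcal J'}e^{-cm_j}=\infty,\qquad h_jm_j/n_j\to0\ \text{ along }\mathcal J',
\end{equation}
where $h_j=n_{j'}$ and $j'$ is the predecessor of $j$ in $\mathcal J'$.

If $(m_j)$ has a bounded subsequence, a sufficiently sparse part of it will do. Otherwise $m_j\to\infty$. Examine the indices in order of nondecreasing $m_j$, and keep $j$ if $|j-i|\ge m_j$ for every $i$ already kept. Distinct kept indices satisfy $|i-j|\ge\max(m_i,m_j)$, so $h_jm_j/n_j\le m_j2^{1-m_j}\to0$.

For every $j\in\mathcal J$ there is a kept index $i$ with $m_i\le m_j$ and $|j-i|\le m_j$. For this $i$ we have $e^{-2cm_j}\le e^{-cm_i}e^{-c|j-i|}$. Summing over $j$ gives the divergence in \eqref{sparse}.

\medskip\noindent\emph{Step 2.} For $j\in\mathcal J'$, let $\mathcal G_j$ be generated by the first $h_j$ observations. Let $A_j$ be the event that none of them exceeds $U(n_j/m_j)$, and put $Q_j=\mu^{\otimes h_j}\otimes\nu_j^{\otimes(n_j-h_j)}$. The measures $Q_j$ and $\nu_j^{\otimes n_j}$ agree on $A_j$, and $\nu_j^{\otimes n_j}(A_j^c)\le h_jm_j/n_j\to0$. After discarding finitely many indices, we thus have $Q_j(A_j\cap B_j)\ge2\kappa$ for some $\kappa>0$.

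Put $q_j=Q_j(A_j\cap B_j\mid\mathcal G_j)$. Since $Q_j=\bP$ on $\mathcal G_j$, we have $\bP(q_j\ge\kappa)\ge\kappa$. The bound on the density gives
\[
\bP(B_j\mid\mathcal G_j)\ge K^{-1}e^{-cm_j}q_j .
\]
The series $\Sigma=\sum_{\mathcal J'}e^{-cm_j}\bI_{q_j\ge\kappa}$ diverges with probability at least $\kappa$. Otherwise $\bP(\Sigma\le L)>1-\kappa$ for some $L$, and then
\[
L\ge\bE(\Sigma\,\bI_{\Sigma\le L})\ge\big(\bP(\Sigma\le L)+\kappa-1\big)\sum_{\mathcal J'}e^{-cm_j}=\infty .
\]
Each $B_j$ belongs to the next $\sigma$-field of the filtration $(\mathcal G_j)_{j\in\mathcal J'}$. By L\'evy's conditional Borel--Cantelli lemma \cite[Theorem 12.15]{Wil}, almost surely $B_j$ occurs infinitely often on the event $\{\sum_{\mathcal J'}\bP(B_j\mid\mathcal G_j)=\infty\}$. This event contains $\{\Sigma=\infty\}$.\qed

\begin{thebibliography}{99}

\bibitem{BWW} J. Beirlant, J. Worms and R. Worms. Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \emph{J. Statist. Plann. Inference} {\bf 202}, 31--56 (2019).

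\bibitem{BO} M. Bladt and C. {\O}hlenschl{\ae}ger. Censored and extreme losses: functional convergence and applications to tail goodness-of-fit. arXiv:2408.05862 (2024).

\bibitem{BR} M. Bladt and I. Rodionov. Censored extreme value estimation. arXiv:2312.10499 (2023).

\bibitem{Cs} S. Cs\"org\H{o}. Universal Gaussian approximations under random censorship. \emph{Ann. Statist.} {\bf 24}, 2744--2778 (1996).

\bibitem{DHM} P. Deheuvels, E. Haeusler and D. M. Mason. Almost sure convergence of the Hill estimator. \emph{Math. Proc. Cambridge Philos. Soc.} {\bf 104}, 371--381 (1988).

\bibitem{DEH} A. L. M. Dekkers, J. H. J. Einmahl and L. de Haan. A moment estimator for the index of an extreme-value distribution. \emph{Ann. Statist.} {\bf 17}, 1833--1855 (1989).

\bibitem{EFG} J. H. J. Einmahl, A. Fils-Villetard and A. Guillou. Statistics of extremes under random censoring. \emph{Bernoulli} {\bf 14}, 207--227 (2008).

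\bibitem{Gill} R. D. Gill. \emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124, Amsterdam (1980).

\bibitem{GG} E. Gin\'e and A. Guillou. Laws of the iterated logarithm for censored data. \emph{Ann. Probab.} {\bf 27}, 2042--2067 (1999).

\bibitem{HF} L. de Haan and A. Ferreira. \emph{Extreme Value Theory: an Introduction}. Springer (2006).

\bibitem{Klass} M. J. Klass. The minimal growth rate of partial maxima. \emph{Ann. Probab.} {\bf 12}, 380--389 (1984).

\bibitem{Mauro} D. Mauro. A combinatoric approach to the Kaplan--Meier estimator. \emph{Ann. Statist.} {\bf 13}, 142--149 (1985).

\bibitem{NGM} A. Necir, N. E. Guesmia and D. Meraghni. Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650 (2026).

\bibitem{Wil} D. Williams. \emph{Probability with Martingales}. Cambridge University Press (1991).

\bibitem{WW14} J. Worms and R. Worms. New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. \emph{Extremes} {\bf 17}, 337--358 (2014).

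\bibitem{WW15} J. Worms and R. Worms. Moment estimators of the extreme value index for randomly censored data in the Weibull domain of attraction. arXiv:1506.03765 (2015).

\bibitem{ZLPP} Y. Zhang, J. Liu, Z. Pan and D. N. Politis. $L_p$ and almost sure convergence of estimation on heavy tail index under random censoring. arXiv:1808.08320 (2018).

\end{thebibliography}
\end{document}
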